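# The Exact Iteration Complexity of the Trust-Region Interior-Point Method for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bilevel Trust-Region Interior-Point Method (BTRIPM) minimizes a log-barrier for the relaxed value function constraint. It takes monotone trust-region steps in the upper and lower variables together. We ask how many such steps are needed to reach an $\epsilon$-stationary point. With exact Hessians and exactly solved subproblems, the answer is $\Theta(\epsilon^{-5/3})$. The upper bound holds under a lower-level Polyak–Łojasiewicz condition and improves the rate $\epsilon^{-2}$ given by existing second-order penalty analysis. The lower bound holds in two variables. It applies to every rule for choosing bounded radii, to cubic regularization, and to all geometric schedules of the barrier parameters. For a single barrier problem with penalty weight $\lambda\ge1/\epsilon$, the sharp count is $\lambda^{1/3}\epsilon^{-4/3}$. Finally, we show that monotonicity causes the loss: alternating two radii and accepting every step gives a second-order stationary point in $O(\epsilon^{-3/2})$ steps.

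## 1 Introduction

Bilevel optimization (BLO) models tasks, such as hyperparameter tuning, in which one decision must be optimal given another. We consider

$$\min_{x\in\mathbb R^m,\,y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad y\in\operatorname{argmin}_y f(x,y),\tag{1}$$

with upper-level (UL) objective $F$ and lower-level (LL) objective $f$. Write $z=(x,y)$, $f^*(x)=\inf_yf(x,y)$ and $h=f-f^*$. The feasible set is $S=\{h=0\}$.

The BTRIPM [1] relaxes the constraint to $h\le\mu$ and applies a trust-region method to the barrier function

$$g(z)=F(z)-\tau\ln\bigl(1-h(z)/\mu\bigr),\tag{2}$$

written here up to an additive constant. Two choices distinguish the method: each step moves $x$ and $y$ together, and each accepted step decreases $g$. The analysis in [1] concerns the minimizers of (2) and does not count the steps spent finding them. We ask: **what is the best iteration complexity compatible with these two choices?**

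### 1.1 Related Work

The value function barrier is due to Liu et al. [14]. For a strongly convex LL problem, the fastest known methods work with the reduced objective $\phi(x)=F(x,y^*(x))$. Accelerated hypergradient descent needs $\tilde O(\epsilon^{-7/4})$ oracle calls [18]. Bi et al. [3] obtain $O(\epsilon^{-3/2})$ using third derivatives of $f$. Yang et al. [19] obtain $\tilde O(\epsilon^{-3/2})$ using second derivatives. They eliminate $y$ from the penalty $F+\lambda h$ of [13] by an additional inner minimization. The exponent $3/2$ matches the single-level lower bound [5]. These results do not concern joint steps in $(x,y)$.

The closest bounds for joint steps come from nonlinear programming. Goyens and Grapiglia [10] analyze quadratic penalties with a monotone second-order inner solver under a Polyak–Łojasiewicz (PL) condition. Their bound is $\tilde O(\epsilon_0^{-1/2}\epsilon_1^{-3/2})$ for feasibility $\epsilon_0$ and stationarity $\epsilon_1$, which is $\tilde O(\epsilon^{-2})$ for equal tolerances. Hinder and Ye [11] find $\epsilon$-Fritz John points with $O(\epsilon^{-7/4})$ barrier trust-region subproblems. The Fritz John condition is too weak here, since every point of $S$ satisfies it for the constraint $h\le0$.

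That curvature can force a descent method to reject good steps is the Maratos effect [15]. Our two-radius method adapts two classical remedies, the watchdog technique [6] and second-order corrections [9]. Long and short gradient steps are interlaced for a related reason in [8]. Brooks [4] measured Levenberg–Marquardt iteration counts growing like $K^{0.660}$ in a curved valley with penalty weight $K^2$, whereas his simplified model predicts $K^{1/2}$. Our law $\lambda^{1/3}=K^{2/3}$ agrees with that measurement, although it is proved for Newton models.

### 1.2 Our Contributions

Our results are the following.

- **Upper bound.** A monotone trust-region method for (2) reaches an $O(\epsilon)$-stationary point in $O(\epsilon^{-5/3})$ steps. The LL problem may be nonconvex and may have many minimizers.
- **Matching lower bound.** No choice of bounded radii or of a geometric barrier schedule improves the exponent $5/3$, even when $m=n=1$ and the LL problem is strongly convex. The dependence $\lambda^{1/3}$ on the penalty weight is also sharp.
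- **Separation.** Without monotonicity, the same subproblems give a second-order stationary point in $O(\epsilon^{-3/2})$ steps. This extends the outer iteration bounds of [3, 19] from strong convexity to the PL condition. It uses neither third derivatives nor a second inner minimization.

**Notation.** Norms are Euclidean or induced. We put $\lambda=\tau/\mu$ and $\Delta_F=F(z_0)-\inf F$, where $z_0$ is the initial point. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $L$ and $\alpha$ below, and may change between occurrences. All proofs are in the appendix.

## 2 The Trust-region Interior-point Method with Prescribed Radii

This section describes the geometry of (2) and the two algorithms.

**Assumption 2.1.** There are $L,\alpha>0$ such that:

1. $F$ is $C^3$ and bounded below, and $\|D^jF\|\le L$ for $j=1,2,3$.
2. $f$ is $C^4$, and $\|D^jf\|\le L$ for $j=2,3,4$.
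3. $f^*$ is finite, and $\|\nabla_yf\|^2\ge2\alpha(f-f^*)$.

These are the derivative bounds of [19], with strong convexity weakened to the PL condition. The next two propositions are parametric, quantitative forms of the fact that PL functions are Morse–Bott [17]; see also [2].

**Proposition 2.2.** *Under Assumption 2.1, $f^*$ is $C^4$ and $\|D^jh\|\le C$ for $j=2,3,4$. At every $\bar z=(\bar x,\bar y)\in S$,*

$$\nabla f^*(\bar x)=\nabla_xf,\qquad \nabla^2f^*(\bar x)=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^\dagger\,\nabla^2_{yx}f .$$

*Near $\bar z$, the set $S$ is a $C^3$ manifold with tangent space $\mathcal T=\ker\nabla^2h(\bar z)$. On $\mathcal N=\mathcal T^\perp$ we have $\nabla^2h(\bar z)\succeq\alpha I$.*

**Proposition 2.3.** *Under Assumption 2.1 there are constants $\rho_0>0$ and $C_0\ge1$ with the following property. For every $\bar z\in S$ there is a $C^3$ map $\nu:\{u\in\mathcal T:\|u\|\le\rho_0\}\to\mathcal N$ such that*

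$$\Gamma(u):=\bar z+u+\nu(u)\in S,\qquad \nu(0)=0,\quad D\nu(0)=0,\quad \|D^2\nu\|,\|D^3\nu\|\le2C_0 .$$

As in [1], a *trust-region step* of radius $r$ at $z$ solves

$$\min_{\|d\|\le r}\ q(d)=g(z)+\nabla g(z)^Td+\tfrac12d^T\nabla^2g(z)d.\tag{3}$$

We take $d$ to be any global solution, and write $P=g(z)-q(d)$ for its predicted decrease.

The following informal calculation motivates our radii. Near $S$, the barrier resembles $F+\lambda h$. A tangential step of length $r$ gains about $\epsilon r$. It also departs from $S$ by about $r^2$, which costs $\lambda r^4$. Descent therefore suggests $r=(\epsilon/\lambda)^{1/3}$. If a temporary increase is allowed, a second step of length about $r^2$ can recover the cost.

**Algorithm 1 (monotone).** Start at $z=z_0\in S$, put $r=(\epsilon/\lambda)^{1/3}$, and repeat:

1. Compute a trust-region step $d$ of radius $r$ at $z$.
2. If $g(z)-g(z+d)<\max\{P/2,\epsilon r\}$, return $z+d$.
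3. Set $z\leftarrow z+d$.

**Algorithm 2 (two radii).** Given $K,R>0$, start at $z=z_0\in S$, put $r=\sqrt\epsilon$, and repeat:

1. Compute a trust-region step $d$ of radius $r$ at $z$.
2. If $P+\epsilon\|\nabla g(z)\|\le K\epsilon^{3/2}$, return $z+d$.
3. Compute a trust-region step $d'$ of radius $R\epsilon$ at $z+d$, and set $z\leftarrow z+d+d'$.

## 3 Theoretical Investigations

We measure stationarity for the original problem (1). Let $\operatorname{grad}F$ and $\operatorname{Hess}F$ denote the Riemannian gradient and Hessian of $F$ on $S$.

**Definition 3.1.** A point $z$ is *$\epsilon$-stationary* if some $\bar z\in S$ satisfies $\|z-\bar z\|\le\epsilon$ and $\|\operatorname{grad}F(\bar z)\|\le\epsilon$. It is *$(\epsilon,\epsilon_H)$-stationary* if in addition $\operatorname{Hess}F(\bar z)\succeq-\epsilon_HI$.

The norm of $\operatorname{grad}F$ is the least KKT residual for the constraint $\nabla_yf=0$, which is the measure used in [1]. For a strongly convex LL problem, $\epsilon$-stationarity is equivalent, up to constants, to $\|\nabla\phi(x)\|+\|y-y^*(x)\|\le\epsilon$.

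**Theorem 3.2.** *Under Assumption 2.1 there are constants $\epsilon_0,M,C>0$ such that the following holds. Let*

$$0<\epsilon\le\epsilon_0,\qquad\lambda=\tau/\mu\ge1/\epsilon,\qquad\mu\ge M\max\{\lambda^{-2},(\epsilon/\lambda)^{4/3}\}.$$

*Then Algorithm 1 visits only points with $h\le\mu/2$, and returns a $C\epsilon$-stationary point after at most $1+\Delta_F\lambda^{1/3}\epsilon^{-4/3}$ subproblems. For $\mu=M\epsilon^2$ and $\tau=M\epsilon$, this count is $1+\Delta_F\epsilon^{-5/3}$.*

The lower bound allows much more freedom than Algorithm 1 uses.

**Definition 3.3.** A *monotone barrier method* with bounds $\bar\mu,\bar r$ proceeds in phases. Each phase has fixed parameters $\tau>0$ and $\mu\in(0,\bar\mu]$, and $\mu$ does not increase between phases. A phase starts at a point with $h<\mu$, obtained by keeping $x$ and changing $y$ in any way. Each trial step $d$ satisfies $\|d\|\le\bar r$ and, for some $\sigma\ge0$,

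$$(\nabla^2g(z)+\sigma I)d=-\nabla g(z),\qquad\nabla^2g(z)+\sigma I\succeq0.\tag{4}$$

It may be accepted only if $h(z+d)<\mu$ and $g(z+d)\le g(z)$.

Both trust-region steps and cubic regularization steps [16] satisfy (4). The method may choose its parameters and steps with full knowledge of the problem.

**Theorem 3.4.** *For all $\bar\mu,\bar r>0$ there are $L,\alpha,C,c>0$ with the following property. For each $\epsilon\in(0,c]$ there is a problem satisfying Assumption 2.1, with $m=n=1$, a strongly convex LL objective, $z_0\in S$ and $\Delta_F\le C$, on which every monotone barrier method with these bounds behaves as follows. Let $N$ be the number of steps accepted before an iterate or trial point is $c\epsilon$-stationary.*

1. *If at most $c/\epsilon$ phases have $\mu>\epsilon^3$, then $N\ge c\,\epsilon^{-5/3}$.*
2. *If there is a single phase and $\hat\lambda=\max\{\tau/\mu,\mu^{-1/2}\}$, then $N\ge c\,\hat\lambda^{1/3}\epsilon^{-4/3}$. If also $\hat\lambda\le c/\epsilon$, then $N=\infty$.*

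The schedule in [1] reduces $\mu$ geometrically and uses $T$ values of $\tau$ for each $\mu$. It has $O(T\log(1/\epsilon))$ phases with $\mu>\epsilon^3$, so part 1 applies for small $\epsilon$. Thus **$5/3$ is the best exponent that the BTRIPM with exact steps can attain.** Part 2 shows that Theorem 3.2 is sharp in $\lambda$ and $\epsilon$ jointly. It also shows that a single barrier solve on a fixed problem can require $\Omega(\mu^{-1/6})$ steps, whatever $\tau$ is.

**Theorem 3.5.** *Under Assumption 2.1 there are constants $\epsilon_0,K,R,C>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $\mu\ge\epsilon^{3/2}$ and $\tau=\mu/\epsilon$. Then Algorithm 2 visits only points with $h\le\mu/2$, and returns a $(C\epsilon,C\sqrt\epsilon)$-stationary point after at most $1+2(\Delta_F+C\epsilon)\epsilon^{-3/2}$ subproblems.*

Algorithm 2 meets every requirement of Definition 3.3 except descent. Requiring descent therefore costs a factor of at least order $\epsilon^{-1/6}$.

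## 4 Complexity Analysis

By Proposition 2.2, forming (3) requires one LL minimizer and derivatives of $F$ and $f$ of order at most two. We count subproblems and treat the LL solves as exact. The first three rows of Table 1 also account for inexact LL work, so the comparison with them concerns outer iterations only.

**Table 1.** Bounds for reaching an $\epsilon$-stationary point.

| Method | Steps in | Condition | Highest derivative evaluated | Bound |
|---|---|---|---|---|
| Accelerated hypergradient [18] | $x$ | strong convexity | 2 | $\tilde O(\epsilon^{-7/4})$ |
| Single-loop cubic Newton [3] | $x$ | strong convexity | 3 | $O(\epsilon^{-3/2})$ |
| Reduced penalty [19] | $x$ | strong convexity | 2 | $\tilde O(\epsilon^{-3/2})$ |
| Monotone quadratic penalty [10] | all variables | PL constraint violation | 2 | $\tilde O(\epsilon^{-2})$ |
| **Best monotone barrier method** | $(x,y)$ | PL | 2 | $\Theta(\epsilon^{-5/3})$ |
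| **Algorithm 2** | $(x,y)$ | PL | 2 | $O(\epsilon^{-3/2})$ |

The proofs of Theorems 3.2 and 3.5 also cover the penalty $F+\lambda h$, which is the case $\mu=\infty$ with $\lambda$ fixed. Taking $f$ to be a squared constraint violation, independent of $x$, gives the setting of [10]. For equal tolerances, the exponent $2$ then improves to $5/3$ with monotone steps and to $3/2$ without them. The price is one more derivative of the violation and the global bounds of Assumption 2.1.

## 5 Toy Example

This section constructs the problem behind Theorem 3.4. Its feasible curve contains about $1/\epsilon$ circular arcs that must be crossed. Each arc traps a weak barrier and slows a strong one.

**The curve.** Let $\zeta$ be smooth and $4$-periodic, with $\zeta(x)=\sqrt{1-x^2}$ for $|x|\le0.95$. Let $S$ be its graph and $w$ the signed distance to $S$, positive above it. Then $w$ is smooth on a strip around $S$. For each integer $j$, use polar coordinates

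$$(x,y)=(4j+\rho\sin\vartheta,\ \rho\cos\vartheta).$$

Let $Z_j$ be the sector $0\le\vartheta\le1$, $|\rho-1|\le c_1$, where $c_1$ is a small absolute constant. Near $Z_j$ we have $w=\rho-1$.

**The LL objective.** We extend $w^2$ from a neighborhood of $S$. On $S$ we have $\partial_{yy}(w^2)=2/(1+\zeta'^2)>0$. Choose a smooth positive function $k$, periodic in $x$, that equals $\partial_{yy}(w^2)$ near $S$ and $1$ for large $|y|$. Define $f_0$ by $\partial_{yy}f_0=k$ and $f_0=\partial_yf_0=0$ on $S$. Put

$$f=\tfrac12y^2+\chi(y/Y)\bigl(f_0-\tfrac12y^2\bigr),$$

where $\chi$ is a compactly supported smooth cutoff equal to $1$ on $[-1,1]$.

For large $|y|$, the function $f_0-y^2/2$ is affine in $y$ on each side of $S$. Hence $\partial_{yy}f=1+O(1/Y)$ for $|y|\ge Y$. For a large fixed $Y$, the function $f$ is strongly convex in $y$ and has bounded derivatives of orders $2$ to $4$. It satisfies $f^*=0$, and $f=w^2$ near $S$.

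**The UL objective.** Choose a smooth $\xi$ on $S$ that has positive derivative in $x$, increases by $4$ over each period, and equals $4j+\vartheta$ near $Z_j\cap S$. Extend it constantly along normals. Then cut off $\xi-x$ away from $S$ and the sectors.

Choose a smooth $F_0$, periodic in $x$ and zero for large $|y|$, that vanishes on $S$ and equals $-(2-\vartheta)w$ near each $Z_j$. Let $\chi_1$ be smooth, with $\chi_1(s)=s$ for $s\le2$ and $\chi_1$ constant for $s\ge3$. Put

$$F=F_0-\chi_1(\epsilon\xi),\qquad z_0=(0,1).$$

Assumption 2.1 and $\Delta_F\le C$ hold uniformly in $\epsilon\le1$. On $S\cap\{\xi\le2/\epsilon\}$ we have $F=-\epsilon\xi$. So, for small $\epsilon$, no point with $x\le1/\epsilon$ is $c\epsilon$-stationary.

For small $\mu$, the domain of the barrier is $|w|<\sqrt\mu$. On $Z_j$ with $4j+2\le1/\epsilon$,

$$g=-\epsilon(4j+\vartheta)-(2-\vartheta)w+U(w),\qquad U(w)=-\tau\ln(1-w^2/\mu).\tag{5}$$

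## 6 Conclusion and Discussion

Monotone trust-region steps on the value function barrier have complexity $\Theta(\epsilon^{-5/3})$, and two alternating radii reduce this to $O(\epsilon^{-3/2})$. The results assume exact Hessians, exact LL and subproblem solutions, and no UL constraints. They do not cover the truncated conjugate gradient steps or the Hessian approximation used in the experiments of [1]. We have not tested Algorithm 2 numerically. Extending both bounds to inexact steps is a natural next problem.

# Appendix

Appendix A recalls two standard facts. Appendices B and C prove the results of Sections 2 and 3. The estimates used in Appendix C are proved in Appendix D.

## A Technical Lemmas from Nonlinear Programming

**Lemma A.1** ([7, Corollary 7.2.2]). *Every global solution $d$ of (3) satisfies (4) for some $\sigma\ge0$ with $\sigma(\|d\|-r)=0$.*

Consequently $d$ minimizes the convex function $q+\frac\sigma2\|\cdot\|^2$, and $P=\frac12d^T(\nabla^2g+\sigma I)d+\frac12\sigma r^2$. In particular,

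$$\sigma r^2\le2P,\qquad\|\nabla g\|^2\le2\|\nabla^2g+\sigma I\|\,P.\tag{6}$$

**Lemma A.2** (see [12]). *Under Assumption 2.1, every $f(x,\cdot)$ has a minimizer, and $\|\nabla h(z)\|\ge\alpha\operatorname{dist}(z,S)$.*

*Proof.* Along the flow $\dot y=-\nabla_yf$, while $h>0$, the PL condition gives $\frac{d}{dt}\sqrt{2h/\alpha}\le-\|\dot y\|$. The flow therefore has length at most $\sqrt{2h(z)/\alpha}\le\|\nabla h(z)\|/\alpha$. Its limit is a critical point of $f(x,\cdot)$, hence a minimizer. ∎

## B Proof of Section 2

### B.1 Proof of Proposition 2.2

Let $A=\nabla^2_{yy}f(\bar z)\succeq0$. Expanding the PL inequality along an eigenvector shows that the nonzero eigenvalues of $A$ are at least $\alpha$.

Write $y=\bar y+u+v$ with $u\in\ker A$ and $v\in\operatorname{range}A$. By the implicit function theorem, $\nabla_vf=0$ has a unique local solution $v(x,u)$, which is $C^3$. Put $k(x,u)=f(x,\bar y+u+v(x,u))$. Its gradient is $(\nabla_xf,\nabla_uf)$ evaluated along this solution, so $k$ is $C^4$. Moreover $k\ge f^*$ and $\|\nabla_uk\|^2\ge2\alpha(k-f^*)$.

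Both $\nabla_uk$ and $\nabla^2_{uu}k$ vanish at $(\bar x,0)$. Thus $\|\nabla^2_{uu}k\|\le\alpha/2$ on a ball around that point. On a smaller ball, a gradient step in $u$ with step size $2/\alpha$ stays in the larger ball. This gives

$$f^*\le k-\|\nabla_uk\|^2/\alpha\le k-2(k-f^*).$$

Hence $k(x,u)=f^*(x)$ locally. It follows that $f^*$ is $C^4$ and that $S$ is locally the graph $v=v(x,u)$.

Implicit differentiation gives the two formulas. It also expresses $D^jf^*(\bar x)$, for $j=2,3,4$, as polynomials in $D^2f$, $D^3f$, $D^4f$ and $A^\dagger$. These are bounded, so $\|D^jh\|\le C$.

Since $\nabla h=0$ on $S$, the tangent space lies in $\ker\nabla^2h(\bar z)$. Equality holds because $\nabla^2h(\bar z)$ is positive definite on the complementary $v$-space. Expanding $\|\nabla h\|^2\ge2\alpha h$ along eigenvectors gives the last claim. ∎

### B.2 Proof of Proposition 2.3

Let $\Pi_{\mathcal T}$ and $\Pi_{\mathcal N}$ be the orthogonal projections. Consider the equation $\Pi_{\mathcal N}\nabla h(\bar z+u+\nu)=0$. At the origin, its $u$-derivative vanishes and its $\nu$-derivative has an inverse of norm at most $1/\alpha$. Its derivatives of orders $1$ to $3$ are bounded. The implicit function theorem gives $\nu$ with the stated bounds on a ball of uniform radius.

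It remains to show $\Gamma(u)\in S$. Let $z'$ be a point of $S$ nearest to $\Gamma(u)$. The segment between them lies within $C\|u\|$ of $\bar z$, and $\Pi_{\mathcal T}\nabla^2h(\bar z)=0$. By Lemma A.2,

$$\alpha\|\Gamma(u)-z'\|\le\|\nabla h(\Gamma(u))\|=\bigl\|\Pi_{\mathcal T}\bigl(\nabla h(\Gamma(u))-\nabla h(z')\bigr)\bigr\|\le C\|u\|\,\|\Gamma(u)-z'\|.$$

Thus $\Gamma(u)=z'$ once $\rho_0<\alpha/C$. ∎

## C Proof of Section 3

We use the following conventions for Theorems 3.2 and 3.5. Put

$$\omega=\max\{1/\lambda,r^2\},\qquad\theta=\omega+\omega^2/\mu .$$

In both theorems,

$$\lambda\omega\ge1,\qquad r^2\le\omega\le\lambda\omega^2\le\epsilon,\qquad\omega\le\epsilon^{1/3}r.\tag{7}$$

In Theorem 3.2 we have $\theta\le\epsilon+1/M$. In Theorem 3.5 we have $\omega=\epsilon$ and $\theta\le2\sqrt\epsilon$. We may therefore assume that $\epsilon$ and $\theta$ are smaller than any required constant. The constants below do not depend on $\epsilon_0$ or $M$, which are chosen last.

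Let $A_0=2L/\alpha+1$, and define the tube

$$\Omega=\{z:\operatorname{dist}(z,S)\le(A_0+6C_0)\omega\}.$$

For $z\in\Omega$, take a nearest point $\bar z\in S$, so that $e_0=z-\bar z\in\mathcal N$. For $u\in\mathcal T$ and $e\in\mathcal N$, define

$$G(u,e)=g(\Gamma(u)+e),\qquad\Phi(u)=F(\Gamma(u)).$$

Subscripts on $G$ denote derivatives, taken at $(0,e_0)$ unless stated otherwise. Let $Q(a,b)$ be the second-order Taylor polynomial of $G(a,e_0+b)$ at $(a,b)=(0,0)$. Put $p=G_e$ and $\gamma=\|\nabla g(z)\|$.

For a step $d=a+b$ with $a\in\mathcal T$ and $b\in\mathcal N$,

$$g(z+d)=G(a,e_0+b'),\qquad b'=b-\nu(a).\tag{8}$$

It follows that $\nabla g(z)=G_u+p$, that $\|p\|\le\gamma$, and that

$$q(d)=Q(a,b)-\tfrac12\langle p,D^2\nu(0)[a,a]\rangle.\tag{9}$$

For the trust-region step of radius $r$, equation (4) becomes

$$\bigl(G_{uu}-\langle p,D^2\nu(0)\rangle+\sigma I\bigr)a+G_{ue}b=-G_u,\tag{10}$$

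$$G_{eu}a+(G_{ee}+\sigma I)b=-p.\tag{11}$$

### C.1 Proof of Theorem 3.2

By Lemma D.2(ii), all iterates and trial points lie in $\Omega$. There $h\le\mu/2$ by Lemma D.1.

Put $E=P+\epsilon r$, and note that $\lambda r^4=\epsilon r$. Lemma D.2(i) and $\|\nu(a)\|\le C_0r^2$ give

$$\lambda\|b\|^2+\lambda\|b'\|^2\le CE.$$

By (11) and $\sigma\le C\lambda$,

$$|Q(a,b')-Q(a,b)|=\bigl|\sigma\langle b,\nu(a)\rangle+\tfrac12G_{ee}[\nu(a),\nu(a)]\bigr|\le C\sqrt{E\epsilon r}.$$

We also have $\gamma r^2\le C\sqrt{P\epsilon r}$ and $\lambda\omega r^3=\omega\epsilon\le\epsilon r$. Combining these bounds with (8) and Lemma D.2(iii) yields

$$|g(z+d)-q(d)|\le C\sqrt{E\epsilon r}+C(r+\theta)E.$$

For small $r+\theta$ and a large constant $K_1\ge2$, the right side is at most $P/2$ whenever $P\ge K_1\epsilon r$. Every such step is accepted.

The final step therefore has $P<K_1\epsilon r$. By (6) and Lemma D.2(i),

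$$\sigma\le2K_1\epsilon/r,\qquad\gamma\le C\sqrt{\lambda\epsilon r}=C\epsilon/r.$$

Lemma D.3 shows that the returned point is $C\epsilon$-stationary.

Each accepted step decreases $g$ by at least $\epsilon r=\epsilon^{4/3}\lambda^{-1/3}$. Since $g\ge F$ and $g(z_0)=F(z_0)$, the count follows. ∎

### C.2 Proof of Theorem 3.4

Use the problem of Section 5. Replacing $(F,f)$ by $(F(z/K_1),K_2f(z/K_1))$, with $K_1,K_2\ge1$, divides the effective step lengths by $K_1$ and the effective $\mu$ by $K_2$. It preserves (4) and descent. It changes $\hat\lambda$ and the stationarity tolerance by constant factors, and does not increase the number of phases with $\mu>\epsilon^3$. We may thus assume that $\bar\mu$, $\bar r$ and $\epsilon$ are smaller than any required absolute constant.

Before any trial point is $c\epsilon$-stationary, an iterate must reach $x>1/\epsilon-1$. Fix $j\ge0$ with $4j+2\le1/\epsilon$. Consider the stretch of iterates that ends at the first one with $x>4j+0.7$ and begins at the last earlier one with $x<4j+0.1$.

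Steps have length at most $\bar r$, phase changes preserve $x$, and $|w|<\sqrt{\bar\mu}$. So this stretch lies in $Z_j$, and $\vartheta$ increases along it by at least $1/2$. We obtain at least $1/(5\epsilon)$ disjoint stretches.

Let $\beta$ solve $U'(\beta)=1$. Explicitly,

$$\beta=\frac{\mu}{\tau+\sqrt{\tau^2+\mu}},\qquad\frac1{3\hat\lambda}\le\beta\le\frac1{\hat\lambda}.$$

By Lemma D.5, a stretch contained in one phase requires $\beta\le2\epsilon$ and has at least $c(\beta\epsilon)^{-1/3}$ steps. Summing over the stretches proves part 2.

For part 1, discard the stretches during which a phase with $\mu>\epsilon^3$ ends. For small $c$, at least $1/(10\epsilon)$ stretches remain. Each is of one of two kinds.

- It lies in one phase. Then it has at least $c(2\epsilon^2)^{-1/3}$ steps.
- It has $\mu\le\epsilon^3$ throughout. By Lemma D.4, each accepted step has length at most $C\epsilon^{3/4}$. Since $x$ increases by at least $0.6$, there are at least $c\epsilon^{-3/4}$ steps.

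Either kind has at least $c\epsilon^{-2/3}$ steps, so $N\ge c\epsilon^{-5/3}$. ∎

### C.3 Proof of Theorem 3.5

Take $R=5C_0$. Let $z\in\Omega$, $z'=z+d$ and $z''=z'+d'$. By Lemma D.2(ii), the ball of radius $R\epsilon$ around $z'$ lies in $\Omega$. All points visited therefore lie in $\Omega$, where $h\le\mu/2$.

The vector $\nu(a)$ has norm at most $C_0\epsilon$, and $g(z'+\nu(a))=G(a,e_0+b)$. Lemma D.2(iii), with $\|b\|\le C\epsilon$, gives

$$g(z'+\nu(a))\le g(z)-P+C_0\epsilon\gamma+C\epsilon^{3/2}.\tag{12}$$

The algorithm does not compute $\nu(a)$. We use it only for comparison with $d'$.

By Lemma D.1 and (8), $\|D^3g\|\le C\epsilon^{-3/2}$ on $\Omega$. Let $q'$ be the quadratic model at $z'$. On the ball of radius $R\epsilon$, its value error is at most $C\epsilon^{3/2}$ and its gradient error is at most $C\sqrt\epsilon$.

Let $\sigma'$ be the multiplier of $d'$. Either $\sigma'=0$ or $\|d'\|=5C_0\epsilon$. In both cases Lemma A.1 gives

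$$q'(d')\le q'(\nu(a))-\tfrac{\sigma'}2\bigl(\|d'\|^2-\|\nu(a)\|^2\bigr)\le q'(\nu(a))-2C_0\epsilon\,\sigma'\|d'\|.$$

Moreover $\sigma'\|d'\|=\|\nabla q'(d')\|\ge\|\nabla g(z'')\|-C\sqrt\epsilon$. Define the potential $V=g+2C_0\epsilon\|\nabla g\|$. Combining these inequalities with (12), we get

$$V(z'')\le V(z)-P-C_0\epsilon\gamma+C_1\epsilon^{3/2}$$

for a constant $C_1$.

Take $K=C_1+1$. Each pass that does not return decreases $V$ by at least $\epsilon^{3/2}$. Since $V\ge\inf F$ and $V(z_0)\le F(z_0)+2C_0L\epsilon$, the count follows.

On return, $\gamma\le K\sqrt\epsilon$, and $\sigma\le2K\sqrt\epsilon$ by (6). Lemma D.3 completes the proof. ∎

## D Affiliated Lemmas

Lemmas D.1 to D.3 use the conventions of Appendix C.

**Lemma D.1.** *At all $(u,e)$ with $\|u\|\le r$ and $\|e\|\le(A_0+6C_0)\omega$, we have $h(\Gamma(u)+e)\le\mu/2$, $G_{ee}\succeq\frac12\alpha\lambda I$, and*

$$\begin{aligned}
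G_u-\nabla\Phi(u),\ \ G_{uu}-\nabla^2\Phi(u)&=O(\epsilon),&\qquad G_e,\ G_{ue},\ G_{uuu},\ G_{uue}&=O(\lambda\omega),\\
G_{ee},\ G_{uee}&=O(\lambda),& G_{eee}&=O(\lambda\theta/\omega).
\end{aligned}$$

*Proof.* Let $H(u,e)=h(\Gamma(u)+e)$. Its derivatives $\partial_e^j\partial_u^iH$ are bounded for $i\le3$ and $i+j\le4$. Also $H(u,0)=0$ and $H_e(u,0)=0$ identically. Expanding in $e$ gives

$$H,\ H_u,\ H_{uu}=O(\omega^2),\qquad H_e,\ H_{ue},\ H_{uue},\ H_{uuu}=O(\omega).$$

The remaining derivatives of order at most three are $O(1)$. For small $\epsilon$ and $\theta$, we have $H\le\mu/2$ and $H_{ee}\succeq\frac34\alpha I$.

Write $g=F+\lambda\psi(h)$ with $\psi(s)=-\mu\ln(1-s/\mu)$. On $[0,\mu/2]$,

$$1\le\psi'\le2,\qquad0\le\psi''\le4/\mu,\qquad0\le\psi'''\le16/\mu^2.$$

Since $\omega^2\le\mu$, the chain rule gives the derivatives of $\psi\circ H$ up to order three the same bounds as those of $H$, with one exception:

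$$(\psi\circ H)_{eee}=O(1+\omega/\mu+\omega^3/\mu^2)=O(\theta/\omega).$$

Moreover $(\psi\circ H)_{ee}\succeq H_{ee}$.

Finally, $F(\Gamma(u)+e)$ has bounded derivatives of orders $1$ to $3$. Its first two $u$-derivatives differ from those of $\Phi$ by $O(\omega)$. The claims follow from (7). ∎

**Lemma D.2.** *Let $z\in\Omega$, and let $d=a+b$ be a trust-region step of radius $r$. Then:*

*(i) $\sigma\le C\epsilon^{1/3}\lambda$, $\ \gamma^2\le C\lambda P$, $\ \|b\|\le C\omega$, and $\lambda\|b\|^2\le C(P+\epsilon r^2)$.*

*(ii) $\|e_0+b\|\le A_0\omega$, and $\|z+d-\Gamma(a)\|=\|e_0+b'\|\le(A_0+C_0)\omega$.*

*(iii) $|q(d)-Q(a,b)|\le C_0\gamma r^2$, and for $\tilde b\in\{b,b'\}$,*

$$|G(a,e_0+\tilde b)-Q(a,\tilde b)|\le C\lambda\omega r^3+C(r+\theta)\lambda\|\tilde b\|^2.$$

*Proof.* (i) Lemma D.1 and (9) give $\gamma\le C\lambda\omega$ and $-C\lambda\omega I\preceq\nabla^2g(z)\preceq C\lambda I$. By Lemma A.1,

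$$\sigma r^2=-\nabla g^Td-d^T\nabla^2g\,d\le C\lambda\omega r.$$

This bounds $\sigma$ by (7), and then (6) gives $\gamma^2\le C\lambda P$. From (11) we get $\|b\|\le C(\gamma/\lambda+\omega r)$, which implies both bounds on $b$.

(ii) Since $\|G_e(0,0)\|\le L$, expanding $G_e(0,0)$ about $(0,e_0)$ gives $\|G_{ee}e_0-p\|\le L+C\lambda\theta\omega$. By (11),

$$G_{ee}(e_0+b)=(G_{ee}e_0-p)-G_{eu}a-\sigma b.$$

Therefore

$$\|e_0+b\|\le\frac{2L}{\alpha\lambda}+C(\theta+r+\epsilon^{1/3})\omega\le A_0\omega.$$

The second bound follows from $\|\nu(a)\|\le C_0r^2\le C_0\omega$.

(iii) The first bound follows from (9). By (ii), Lemma D.1 applies on the segment from $(0,e_0)$ to $(a,e_0+\tilde b)$. The Taylor remainder is therefore at most

$$C\lambda\bigl(\omega r^3+\omega r^2\|\tilde b\|+r\|\tilde b\|^2+\theta\|\tilde b\|^3/\omega\bigr).$$

Now use $\|\tilde b\|\le C\omega\le Cr$. ∎

**Lemma D.3.** *In the setting of Lemma D.2, suppose that $\sigma+\gamma=O(\epsilon/r)$. Then $z+d$ is $(C\epsilon,C\epsilon/r)$-stationary.*

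*Proof.* The bound $\|b\|\le C(\gamma/\lambda+\omega r)$ gives $\|G_{ue}b\|\le C(\omega\gamma+\lambda\omega^2r)=O(\epsilon)$. Hence (10) and Lemma D.1 give

$$\nabla\Phi(0)+\nabla^2\Phi(0)a=O(\epsilon).$$

The tangential block of $\nabla^2g+\sigma I\succeq0$ gives $\nabla^2\Phi(0)\succeq-C(\epsilon/r)I$. Since $D^3\Phi$ is bounded and $r^2\le\epsilon$, we conclude that

$$\nabla\Phi(a)=O(\epsilon),\qquad\nabla^2\Phi(a)\succeq-C(\epsilon/r)I.$$

At the point $\Gamma(a)\in S$, the chain rule reads

$$\nabla\Phi=D\Gamma^T\operatorname{grad}F,\qquad\nabla^2\Phi=D\Gamma^T(\operatorname{Hess}F)D\Gamma+O(\|\operatorname{grad}F\|).$$

The map $D\Gamma(a)$ is onto the tangent space and does not decrease norms. So the same bounds hold for $\operatorname{grad}F$ and $\operatorname{Hess}F$. Finally, $\|z+d-\Gamma(a)\|\le C\epsilon$ by Lemma D.2(ii). ∎

The last two lemmas concern the barrier (5), and use separate notation. We assume that $\epsilon$, $\bar r$ and $\bar\mu$ are below a small absolute constant. All constants are now absolute.

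Consider an accepted step between two points of $Z_j$. Let $t$ and $v$ be its angular and radial components in the orthonormal polar frame at its starting point. A subscript $+$ marks the new point. Put

$$p=U'(w)-(2-\vartheta),\qquad\Lambda=U''(w),\qquad\kappa=(1+\epsilon)/\rho^2\in[\tfrac12,2].$$

In this frame,

$$\nabla g=\begin{pmatrix}(w-\epsilon)/\rho\\ p\end{pmatrix},\qquad\nabla^2g=\begin{pmatrix}p/\rho&\kappa\\ \kappa&\Lambda\end{pmatrix}.$$

Thus (4) gives

$$(p+\sigma\rho)t=\epsilon-w-\kappa\rho v,\tag{13}$$

$$(\Lambda+\sigma)v=-p-\kappa t.\tag{14}$$

Since $\rho_+^2=(\rho+v)^2+t^2$, we have

$$w_+\ge w+v+t^2/3.\tag{15}$$

The increment $\vartheta_+-\vartheta=\arctan(t/(\rho+v))$ has the sign of $t$ and modulus at most $2|t|$.

The function $U'(w)=2\tau w/(\mu-w^2)$ is odd and increasing, and it is convex for $w\ge0$. Its inverse $W$ is concave on $[0,\infty)$, with $W(0)=0$ and $W(1)=\beta$. Hence

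$$W(\tfrac12)\ge\tfrac\beta2,\qquad W'\le2\beta\ \text{ on }[\tfrac12,\infty),\qquad W'\le\beta\ \text{ on }[1,\infty).\tag{16}$$

In particular $U''\ge1/\beta$ on $[\beta,\sqrt\mu)$. The radial minimizer of $g$ is $w^*(\vartheta)=W(2-\vartheta)\in[\beta,2\beta]$.

**Lemma D.4.** *Let $\hat w=W(2-\vartheta-\kappa t)$. Then $\hat w\ge\beta/2$ and*

$$w+v\ge\min\{w,\hat w\}.\tag{17}$$

*Consequently, $w\ge\beta/2$ implies $w_+\ge\beta/2$. Moreover $t^2\le6\sqrt\mu$ and $|v|\le2\sqrt\mu$.*

*Proof.* We have $2-\vartheta-\kappa t\ge1/2$, so $\hat w\ge\beta/2$. Equation (14) reads

$$(\Lambda+\sigma)v=U'(\hat w)-U'(w).$$

If $w\le\hat w$, then $v\ge0$. Otherwise, convexity gives $U'(w)-U'(\hat w)\le\Lambda(w-\hat w)$, so $w+v\ge\hat w$. This proves (17). The other claims follow from (15) and $|w|,|w_+|<\sqrt\mu$. ∎

**Lemma D.5.** *Suppose that $N$ consecutive accepted steps of one phase stay in $Z_j$ and increase $\vartheta$ by at least $1/2$. Then $\beta\le2\epsilon$ and $N\ge c(\beta\epsilon)^{-1/3}$.*

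*Proof.* **Step 1: steps starting at $w<\beta/2$ make little progress.** By Lemma D.4, these steps form an initial segment of the sequence. For each of them $p\le-1/2$, because $U'(\beta/2)\le1/2$. So (14) gives

$$v\ge\frac{|p|}{2(\Lambda+\sigma)}>0,$$

and $w$ increases throughout the segment.

If $t>0$, then (13) gives $\sigma\rho t\le|p|t+\epsilon+\sqrt\mu$, so $\sigma t\le|p|/4$. Therefore

$$v\ge\min\{t,\ |p|/(4\Lambda)\}.$$

The steps with $v\ge t>0$ have $\sum t\le2\sqrt\mu$.

Every other step with $t>0$ satisfies $w_+-w\ge|p|/(4\Lambda)$ and $t^2\le3(w_+-w)$. For $w<0$,

$$\frac{|p|}\Lambda\ge\frac{|U'(w)|}{U''(w)}=\frac{|w|(\mu-w^2)}{\mu+w^2}\ge\frac{|w|(\sqrt\mu-|w|)}{\sqrt\mu}.$$

We divide these steps into three groups.

- If $w\le-\sqrt\mu/2$, then $s=w+\sqrt\mu$ satisfies $s_+\ge\frac98s$, and $t^2\le3s_+\le6\sqrt\mu$.
- If $-\sqrt\mu/2<w<0$, then all but the last such step satisfy $|w_+|\le\frac78|w|$ and $t^2\le3|w|$.
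- If $0\le w<\beta/2$, then $|p|\ge U'(\beta)-U'(w)\ge\Lambda\beta/2$. So $w_+-w\ge\beta/8$, and there are at most four such steps.

Sum the geometric series in the first two groups, and use $t^2\le6\sqrt\mu$ for the at most five steps left over. The initial segment then increases $\vartheta$ by at most $C\mu^{1/4}\le1/4$. The remaining steps start at $w\ge\beta/2$ and must increase $\vartheta$ by at least $1/4$.

**Step 2: a weak barrier cannot advance.** Suppose $\beta>2\epsilon$. Then $w>\epsilon$ on the remaining steps, and $\kappa\rho=(1+\epsilon)/(1+w)\le1$. Eliminating $v$ from (13) and (14) gives

$$\Bigl(\frac p\rho+\sigma-\frac{\kappa^2}{\Lambda+\sigma}\Bigr)\rho t=\epsilon-w+\frac{\kappa\rho\,p}{\Lambda+\sigma}.$$

The factor in parentheses is nonnegative by (4).

If $p\le0$, the right side is negative. If $p>0$, convexity of $U'$ gives $p/\Lambda\le w-w^*$, so the right side is at most $\epsilon-w^*<0$. Thus $t<0$ on every remaining step, contradicting Step 1. Hence $\beta\le2\epsilon$.

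**Step 3: descent bounds the outward displacement.** Put $\delta=w-w^*(\vartheta)$ and $\delta^-=\max\{-\delta,0\}\le2\beta$. By (15), (16) and (17),

$$w_+\ge w^*(\vartheta)-\delta^-+t^2/3-4\beta|t|.\tag{18}$$

Also $|w^*(\vartheta_+)-w^*(\vartheta)|\le2\beta|t|$ and $6\beta|t|\le t^2/12+108\beta^2$. Hence every remaining step, forward or backward, satisfies

$$\delta^-_+\le\max\{\delta^--t^2/4,\ 0\}+108\beta^2.\tag{19}$$

Now let $t>0$, and put $J(s)=U(s)-(2-\vartheta)s$. Descent means

$$J(w_+)-J(w)+(w_+-\epsilon)(\vartheta_+-\vartheta)\le0.$$

Since $w_+>0$, this gives $J(w_+)-J(w)\le2\epsilon t$.

Let $\bar w=w^*+|\delta|$, and suppose $w_+>\bar w$. We have $J(w)\le J(\bar w)$, because $J'(w^*)=0$ and $J''$ increases on $[0,\sqrt\mu)$. Since $J'(\bar w)\ge0$ and $J''\ge1/\beta$ beyond $\bar w$, we also have $J(w_+)-J(\bar w)\ge(w_+-\bar w)^2/(2\beta)$. Whether or not $w_+>\bar w$, it follows that

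$$w_+\le w^*(\vartheta)+|\delta|+2\sqrt{\beta\epsilon t}.\tag{20}$$

**Step 4: long steps use up $\delta^-$.** Let $t_0=(\beta\epsilon)^{1/3}$. Since $\beta\le2\epsilon$ and $\epsilon$ is small, $\beta\le t_0$. Call a step *long* if $t>100t_0$.

Suppose $t>0$ and $\delta\ge0$. Then $p\ge0$ and $\Lambda\ge1/\beta$, and (17) gives $-v\le w$. By (13),

$$pt\le\epsilon+(\kappa\rho-1)w=\epsilon+\frac{w(\epsilon-w)}{1+w}\le2\epsilon.$$

Now (14) gives $-v\le\beta(2\epsilon/t+2t)$. Combining this with (15) and (20), we get

$$t^2/3\le2\beta\epsilon/t+2\beta t+2\sqrt{\beta\epsilon t}.$$

For a long step, the right side is below $0.03\,t^2$. So every long step has $\delta<0$.

For a long step, (18) and (20) therefore give

$$t^2/3\le2\delta^-+4\beta t+2\sqrt{\beta\epsilon t}\le2\delta^-+0.05\,t^2,$$

and hence $\delta^-\ge t^2/8$. By (19), such a step satisfies $\delta^-_+\le\delta^--t^2/8+108\beta^2$. Every other step satisfies $\delta^-_+\le\delta^-+108\beta^2$. Summing over the remaining steps yields

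$$\sum_{\rm long}t^2\le16\beta+864\beta^2N.$$

By Step 1 and the Cauchy–Schwarz inequality,

$$\tfrac14\le2\sum_{t>0}t\le200Nt_0+2\sqrt{16\beta N+864\beta^2N^2}\le260Nt_0+8\sqrt{Nt_0}.$$

Thus $Nt_0\ge c$, which is the claim. ∎
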